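\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dwf}{\mathcal{D}_{\mathrm{wf}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diag}{diag}

\title{Coarse-Adapter Codes: An Asymptotically Optimal Format for Layer Quantization with a Calibration-oblivious Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-training quantization approximates a weight matrix $W\in\R^{N\times N'}$ in a metric given by a calibration Hessian, which the encoder knows and the decoder does not. The standard benchmark, reverse waterfilling, assumes that both know it. For Gaussian weights, Harbuzova, Ordentlich and Polyanskiy showed that the decoder's ignorance costs at most $0.11$ bit per weight. An actual layer has $N'=\gamma N$ columns that share one Hessian, and the true cost in this regime has remained undetermined. We show that it is positive at every rate and every aspect ratio, and has order $\log(2+\gamma)/(1+\gamma)$. At every rate of at least one bit, it equals
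\[
\frac{1}{4\gamma}\Big(\log_2\frac{\sqrt e\,\gamma}{16}+o(1)\Big)\quad\text{bits per weight as }\gamma\to\infty .
\]
The lower bound holds for arbitrary codebooks. The matching construction builds on the error absorption idea of Zhang and Saab. Its codewords are products $LR$, where $L$ is a coarse copy of the leading eigenspace and $R$ compensates for the inaccuracy of $L$. The precision that $L$ needs is then independent of the condition number. We also find the cost for a decoder that knows the eigenvalues but not the eigenvectors.
\end{abstract}

\section{Introduction}

Weight-only post-training quantization stores the linear layers of a trained network with a few bits per weight. Its most successful forms, such as GPTQ \cite{gptq}, depend on data. Given calibration inputs $X$, they seek a storable matrix $Q$ for which $\|XW-XQ\|_F^2$ is small. The Hessian $H=X^\top X$ is usually very ill conditioned, and adapting to it saves many bits.

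The Hessian is available offline, when the layer is encoded. At inference time the decoder sees only the stored bits, so anything it learns about $H$ must be paid for. The usual theoretical benchmark ignores this cost and lets the decoder work in the eigenbasis of $H$. Describing that basis takes on the order of $N^2$ numbers, while the layer has $NN'$ weights. In a transformer these two counts are comparable, which raises the following question.
\begin{quote}\itshape
How many extra bits per weight does an $N\times N'$ layer require when the decoder does not know the Hessian?
\end{quote}
This matrix problem is set up in \cite{watersic,op}, where the informed decoder supplies the only lower bound. The best upper bound, $0.11$ bit, comes from coding one column at a time \cite{hop}. We determine the answer up to a constant factor for every aspect ratio, and find the first two terms of its expansion for wide layers.

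\textbf{Notation.} Logarithms are natural, so one bit is $\log 2$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|A\|_H^2=\tr(A^\top HA)$. Volumes of sets of symmetric matrices are taken in the entries on and above the diagonal. Throughout, $N\to\infty$ along any sequence with $N'/N\to\gamma\in(0,\infty)$. Constants in $O(\cdot)$ are absolute. Unless stated otherwise, $o(\cdot)$ refers to $N\to\infty$ with the parameters $\gamma,\rho,\eta,\zeta,\delta$ fixed.

\textbf{The price of an oblivious decoder.} As in \cite{hop,watersic,op}, the entries of $W$ are independent standard Gaussians. A codebook is a finite set $\C\subset\R^{N\times N'}$, and its distortion is
\[
\D(\C,H)=\frac1{NN'}\,\E\min_{Q\in\C}\|W-Q\|_H^2 .
\]
If $H$ has eigenvalues $\lambda_i$, the waterfilling distortion at rate $\rho>0$ is
\begin{equation}\label{eq:wf}
\Dwf(H,\rho)=\min\Big\{\frac1N\sum_i\lambda_id_i:\ 0<d_i\le1,\ \ \frac1{2N}\sum_i\log\frac1{d_i}\le\rho\Big\}.
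\end{equation}
No codebook of size $e^{NN'\rho}$ does better, even one designed for $H$.

\begin{definition}\label{def:price}
A codebook is \emph{$(\rho,\eta)$-universal} if
\begin{equation}\label{eq:universal}
\D(\C,H)\le\Dwf(H,\rho)+\eta\,\frac{\tr H}{N}\qquad\text{for all }H\succeq0 .
\end{equation}
Let $\Pi_\eta$ be the minimum of $\frac{\log|\C|}{NN'}-\rho$ over such codebooks. The lower and upper \emph{prices} are
\[
\Pi^-(\gamma,\rho)=\sup_{\eta>0}\liminf_{N\to\infty}\Pi_\eta,\qquad
\Pi^+(\gamma,\rho)=\sup_{\eta>0}\limsup_{N\to\infty}\Pi_\eta .
\]
\end{definition}

This is the form of guarantee used in \cite[Corollary 2.1]{hop}. It covers every fixed-length storage format, since scales, rotations and adapters all count toward $\log|\C|$.

\subsection{Contributions and Roadmap}

\begin{itemize}
\item \textbf{Information-theoretic lower bounds.} Theorem~\ref{thm:lower} bounds the price from below by a volume comparison. It implies that waterfilling cannot be attained universally at any rate or aspect ratio (Corollary~\ref{cor:positive}).

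\item \textbf{Coarse-adapter codes.} Section~\ref{sec:method} constructs codebooks from low-rank products with an imprecise left factor. Theorem~\ref{thm:upper} bounds their price uniformly over all Hessians.

\item \textbf{Optimality.} The two bounds agree in their first two terms as $\gamma\to\infty$. Together with \cite{hop}, they give the order of the price for all $\gamma$ (Corollary~\ref{cor:main}).

\item \textbf{Known spectra.} Theorem~\ref{thm:spectrum} treats a decoder that lacks only the eigenvectors. There the constant is a logarithmic energy of the spectrum.
\end{itemize}

\section{Related Work}

Harbuzova, Ordentlich and Polyanskiy \cite[Corollary 2.1 and Theorem 3]{hop} prove that, for $N'=1$ and large $N$, there are $(\rho,\eta)$-universal codebooks with excess rate at most $0.11+o(1)$ bit. Using one on each column gives
\begin{equation}\label{eq:hop}
\Pi^+(\gamma,\rho)\le0.11\log2 .
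\end{equation}
They remark that in practice the cost of sending the eigenbasis is partly amortized over the columns, but they do not analyze that regime. WaterSIC \cite{watersic,op} sends one scale per row and comes within $0.255$ bit of waterfilling in the high-rate limit. Birnick and Saab \cite{kron} extend it to Kronecker-factored Hessians. We know of no published converse beyond waterfilling for $N'$ proportional to $N$.

\textbf{Error absorption.} Zhang and Saab \cite{zs} study approximations $W\approx Q+LR$. They let $L$ span the leading eigenspace of $H$ and let $R$ absorb the errors made in the other directions, which removes the large eigenvalues from their bound. They also observe experimentally that $L$ can first be rounded to four bits with essentially no loss. This mechanism is the starting point of our construction. Their lower bounds, like ours, compare volumes, but they concern that particular representation.

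\textbf{Universal coding.} Distortion measures known only to the encoder were studied by Martinian, Wornell and Zamir \cite{mwz}. A cost of $\frac12\log(\text{sample size})$ per parameter is classical in universal coding \cite{rissanen,cb}, and also appears in two-stage quantization \cite{ceg}. Our mixture over codebook covariances follows that tradition. In those results the source is unknown and the number of parameters is fixed. Here the source is known, and the number of parameters is proportional to the number of weights.

\section{Information Theoretic Lower Bounds}\label{sec:lower}

A codeword $Q$ near $W$ is useful for a Hessian $H\succeq I$ only if $Q$ plus noise of covariance $H^{-1}$ can resemble a standard Gaussian matrix. We show that this holds for a very small fraction of Hessians, whatever $Q$ is. The volumes we need are classical, and are derived in Appendix~\ref{app}.

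\begin{lemma}\label{lem:vol}
Let $\mathcal I_k=\{B\in\R^{k\times k}:0\prec B\prec I\}$ and $v_k=\Vol(\mathcal I_k)$.
\begin{enumerate}
\item[(i)] $\log v_k=\frac{k^2}4\log\frac{2\pi e^{3/2}}{16k}+O(k\log2k)$.
\item[(ii)] If $B$ is uniform on $\mathcal I_k$, then $\E[-\log\det B]=(2\log2+o(1))k$ as $k\to\infty$.
\item[(iii)] The symmetric matrices whose ordered eigenvalues lie in $\Omega$ have volume $\omega_k\int_\Omega\prod_{i<j}|x_i-x_j|\,dx$, where $\log\omega_k=\frac{k^2}4\log\frac{2\pi e^{3/2}}{k}+O(k\log2k)$.
\end{enumerate}
\end{lemma}

Fix $\zeta\in(0,1)$, and let $k\le N$ be such that $N'/k$ has a limit in $(2,\infty)$. Let $\mathcal T$ be the set of $k\times N'$ matrices whose rows $w_i$ satisfy
\[
\|w_i\|^2\le2N'\ \text{ for all }i,\qquad \sum_{i<j}\langle w_i,w_j\rangle^2\le(1+\zeta)\frac{N'k^2}2 .
\]
For a standard Gaussian matrix, the sum has mean $N'k(k-1)/2$ and variance $O(k^2N'^2+k^3N')$. Such a matrix therefore lies in $\mathcal T$ with probability $1-o(1)$. Put
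\[
\Upsilon=\frac{k^2}4\log\frac{(N'-2k)^2}{2\pi e(1+\zeta)N'} .
\]

\begin{lemma}\label{lem:shell}
Let $\mathcal S\subseteq\mathcal I_k$ have positive volume. Let $A$ be uniform on $\{A\in\R^{k\times k}:AA^\top\in\mathcal S\}$, and let $Z\in\R^{k\times N'}$ be an independent standard Gaussian matrix. Then
\[
\sup_{Q\in\R^{k\times N'}}\PP(Q+AZ\in\mathcal T)\le\frac{e^{-\Upsilon+o(N^2)}}{\Vol(\mathcal S)} .
\]
\end{lemma}

\begin{proof}
The map $M\mapsto B=MM^\top$ sends Lebesgue measure on $\R^{k\times k}$ to $c_k(\det B)^{-1/2}dB$, for a constant $c_k$ \cite[Chapter 2]{muirhead}. Since $\det B\le1$ on $\mathcal S$, the density of $A$ is at most $1/(c_k\Vol(\mathcal S))$.

Condition on $Z=(ZZ^\top)^{1/2}O$, where $O$ has orthonormal rows. Then
\[
\frac{(Q+AZ)(Q+AZ)^\top}{N'}=B_0+MM^\top,\qquad
B_0=\frac{Q(I-O^\top O)Q^\top}{N'},\quad M=\frac{QO^\top+A(ZZ^\top)^{1/2}}{\sqrt{N'}} .
\]
Here $B_0\succeq0$ does not depend on $A$, and $A\mapsto M$ is affine with Jacobian $\det(ZZ^\top/N')^{k/2}$. Hence
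\[
\PP(Q+AZ\in\mathcal T\mid Z)\le\frac{\det(ZZ^\top/N')^{-k/2}}{\Vol(\mathcal S)}\int(\det B)^{-1/2}dB .
\]
The integral is over $B\succ0$ whose diagonal entries are at most $2$ and whose $q=k(k-1)/2$ entries above the diagonal lie in a fixed ball of squared radius $u=(1+\zeta)k^2/(2N')$.

Write $\det B=\prod_ip_i$, where $p_i\in(0,B_{ii}]$ are the Cholesky pivots. With the off-diagonal entries fixed, $(B_{ii})_i\mapsto(p_i)_i$ is triangular with unit Jacobian. Integrating out the diagonal thus gives at most $(\int_0^2p^{-1/2}dp)^k=(2\sqrt2)^k$. The ball has volume at most
\[
\Big(\frac{2\pi eu}q\Big)^{q/2}=\Big(\frac{2\pi e(1+\zeta)}{N'}\Big)^{k^2/4}e^{o(N^2)} .
\]

Finally, $\det(ZZ^\top)$ is distributed as a product of independent $\chi^2_j$ variables, $N'-k<j\le N'$. Jensen's inequality gives $\Gamma(x+s)\ge x^s\Gamma(x)$ for $s\ge1$, so
\[
\E(\chi_j^2)^{-k/2}=2^{-k/2}\,\frac{\Gamma((j-k)/2)}{\Gamma(j/2)}\le(N'-2k)^{-k/2}.
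\]
Therefore $\E\det(ZZ^\top/N')^{-k/2}\le(N'/(N'-2k))^{k^2/2}$. Multiplying the three estimates proves the lemma.
\end{proof}

\begin{proposition}\label{prop:count}
Let $\mathcal S\subseteq\mathcal I_k$ have positive volume. Suppose that for each $D\in\mathcal S$ there is $\Lambda>0$ such that $H=\diag(D^{-1},\Lambda I_{N-k})$ satisfies $\log\det H\ge2N\rho$ and $\D(\C,H)\le1+\zeta/4$. Then
\[
\log|\C|\ge NN'(\rho-\zeta)+\log\Vol(\mathcal S)+\Upsilon-o(N^2).
\]
\end{proposition}

\begin{proof}
Fix $D$ and the corresponding $H$. Let $\mathcal G$ be the set of $W$ such that
\begin{itemize}
\item some $Q\in\C$ has $\|W-Q\|_H^2\le(1+\zeta)NN'$;
\item $\|W\|_F^2\ge(1-\zeta)NN'$, and the first $k$ rows of $W$ form a matrix in $\mathcal T$.
\end{itemize}
The first condition has probability at least $3\zeta/8$ by Markov's inequality, so $\PP(W\in\mathcal G)\ge\zeta/4$ for large $N$.

Let $\phi$ be the density of $W$, and let $\phi_Q$ be the density of $Q+H^{-1/2}W$. At a point $W\in\mathcal G$, the codeword $Q$ from the first condition satisfies
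\[
\log\frac{\phi_Q(W)}{\phi(W)}=\frac{N'}2\log\det H-\frac12\|W-Q\|_H^2+\frac12\|W\|_F^2\ge NN'(\rho-\zeta).
\]
Integrate $\sum_Q\phi_Q$ over $\mathcal G$, and keep only the requirement on the first $k$ rows. Writing $Q_{\le k}$ for those rows of $Q$, we get
\[
\sum_{Q\in\C}\PP(Q_{\le k}+D^{1/2}Z\in\mathcal T)\ge\frac\zeta4\,e^{NN'(\rho-\zeta)} .
\]
If $D=AA^\top$, then $D^{1/2}Z$ and $AZ$ have the same law. Now average over $A$ and apply Lemma~\ref{lem:shell}.
\end{proof}

\begin{theorem}[Lower Bound for Arbitrary Codebooks]\label{thm:lower}
Let $\gamma>2$ and
\[
f(\gamma)=\frac1{4\gamma}\log\frac{\sqrt e\,(\gamma-2)^2}{16\gamma}.
\]
If $\rho\ge\log2$, then $\Pi^-(\gamma,\rho)\ge f(\gamma)$. For every $\rho>0$, we have $\Pi^-(\gamma,\rho)\ge f(\gamma)+\frac1{2\gamma}\log(1-e^{-2\rho})$.
\end{theorem}

\begin{remark}
The bound does not decay as $\rho$ grows, although for a fixed spectrum the gap vanishes at high rate \cite{op}. The hard Hessians below have a small fraction of very large eigenvalues. These use up all but about one bit per weight, so most directions remain at low rate.
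\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor(1-\zeta)N\rfloor$. For the first claim, put $\delta=\zeta$ and
\[
\mathcal S=\{\delta I+(1-\delta)B:\ B\in\mathcal I_k,\ -\log\det B\le2N\rho\}.
\]
Since $\rho\ge\log2$, Lemma~\ref{lem:vol}(ii) and Markov's inequality show that the constraint retains at least a fraction $\zeta/2$ of $\mathcal I_k$ for large $N$. For the second claim, put $\delta=e^{-2\rho}$ and $\mathcal S=\delta I+(1-\delta)\mathcal I_k$. In both cases every $D\in\mathcal S$ satisfies $\delta I\prec D\prec I$ and $-\log\det D\le2N\rho$, and
\[
\log\Vol(\mathcal S)\ge\log v_k+\frac{k^2}2\log(1-\delta)-o(N^2).
\]

Given $D\in\mathcal S$, choose $\Lambda\in[1,e^{2\rho/\zeta}]$ so that $H=\diag(D^{-1},\Lambda I_{N-k})$ has $\log\det H=2N\rho$. Taking $d_i=1/\lambda_i$ in \eqref{eq:wf} gives $\Dwf(H,\rho)\le1$. Also $\|H\|\le\max(1/\delta,e^{2\rho/\zeta})$. Hence, for some $\eta>0$ independent of $N$, every $(\rho,\eta)$-universal codebook has $\D(\C,H)\le1+\zeta/4$. Proposition~\ref{prop:count} and Lemma~\ref{lem:vol}(i) now give
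\[
\log|\C|\ge NN'(\rho-\zeta)+\frac{k^2}4\log\frac{\sqrt e\,(1-\delta)^2(N'-2k)^2}{16(1+\zeta)N'k}-o(N^2).
\]
Divide by $NN'$, let $N\to\infty$, and then let $\zeta\to0$.
\end{proof}

\begin{corollary}\label{cor:positive}
$\Pi^-(\gamma,\rho)>0$ for all $\gamma,\rho>0$. If $\gamma\le48$ and $\rho\ge\log2$, then $\Pi^-(\gamma,\rho)$ exceeds $0.01$ bit.
\end{corollary}

\begin{proof}
The $j$-fold product of a universal codebook is universal for $N\times jN'$ matrices, at the same rate. So Theorem~\ref{thm:lower} may be applied with $j\gamma$ in place of $\gamma$, and its bounds are positive for large $j$. If $\gamma\le48$, some multiple $j\gamma$ lies in $[24,48]$. The function $xf(x)$ is concave, and both $f(24)$ and $f(48)$ exceed $0.0076>0.01\log2$. Hence $f>0.0076$ on the whole interval.
\end{proof}

\section{Coarse-Adapter Codes}\label{sec:method}

We first explain why an inaccurate eigenspace is enough. We then define the codebook, bound its price, and compare the result with Section~\ref{sec:lower}.

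\subsection{Error Absorption with an Inaccurate Left Factor}

Take $H=\diag(\Lambda,1)$, and suppose the decoder has $L=(\cos\varphi,\sin\varphi)^\top$ in place of the leading eigenvector. Projecting a column onto $L$ leaves expected error $\Lambda\sin^2\varphi+\cos^2\varphi$. With this rule, the precision of $L$ must grow with $\Lambda$. If the coefficient of $L$ is instead chosen to absorb the error, as in \cite{zs}, the expected error is
\[
\frac{\Lambda}{\Lambda\cos^2\varphi+\sin^2\varphi}\le\frac1{\cos^2\varphi}\qquad\text{for every }\Lambda .
\]

In general, let $H\succ0$, $t>0$ and $K=LK_0L^\top$ with $K_0\succ0$. The damped absorption problem has value
\[
\min_R\Big\{\frac1t\|W-LR\|_H^2+\tr(R^\top K_0^{-1}R)\Big\}=\tr(W^\top GW),\qquad G=(K+tH^{-1})^{-1}.
\]
The Hessian enters only through $H^{-1}$, so its large eigenvalues do not amplify errors in $L$.

To account for the bits spent on $R$, we integrate over it. Let $\mathcal N_K$ be the law of an $N\times N'$ matrix with independent centered Gaussian columns of covariance $K$, and let $\Xi=WW^\top/N'-I$. Then
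\begin{equation}\label{eq:psi}
\Psi(t,K):=-\log\int e^{-\|W-Q\|_H^2/(2t)}\,d\mathcal N_K(Q)=\frac{N'}2\Big[\log\det\Big(I+\frac{KH}t\Big)+\tr\big(G(I+\Xi)\big)\Big].
\end{equation}

\subsection{The Construction}

From now on, $\gamma$ exceeds a large absolute constant $\gamma_0$, and $\theta=\gamma^{-1/2}$.

\paragraph{Drawing a codeword.} Choose $r$ uniformly from $\{0,\dots,N\}$. Choose $L\in\R^{N\times r}$ uniformly among matrices with orthonormal columns, and $K_0$ uniformly from $(1+7\theta)\mathcal I_r$. Draw $R\in\R^{r\times N'}$ with independent Gaussian columns of covariance $K_0$, and output $Q=LR$. Let $\mathfrak p$ be the law of $K=LK_0L^\top$, and let $\mathfrak m=\int\mathcal N_K\,d\mathfrak p(K)$ be the law of $Q$. The codebook will be a finite set that meets every ellipsoid of sufficiently large $\mathfrak m$-measure.

\paragraph{The informed covariance.} The measure $\mathfrak m$ is rotation invariant. For the analysis we may therefore take $H=\diag(\lambda_1,\dots,\lambda_N)$ with $\lambda_1\ge\dots\ge\lambda_N>0$. For a water level $t>0$, put
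\[
S=\diag\big((1-t/\lambda_i)_+\big),\qquad T=\diag\big(\min(1,\lambda_i/t)\big),\qquad\text{so that }S+tH^{-1}=T^{-1}.
\]
An informed decoder would use $K=S$. Call a pair $(t,r)$ \emph{admissible} if $S_{ii}\ge7\theta$ for $i\le r$ and $S_{ii}\le7\theta$ for $i>r$. We write $\alpha=1-r/N$.

\paragraph{A coarse covariance.} Let $E$ be a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians of variance $1/N'$. It represents the inaccuracy of the decoder's information. For an admissible pair, let $F$ be the lower left $(N-r)\times r$ block of $E$, and let $K_1$ be the upper left $r\times r$ block of $S+\Xi+E$. Define
\begin{equation}\label{eq:K}
K_{t,r}=\begin{bmatrix}I\\F\end{bmatrix}K_1\begin{bmatrix}I\\F\end{bmatrix}^\top .
\end{equation}
The range of $K_{t,r}$ is a perturbation of the leading eigenspace. The term $\Xi$ fits the covariance to the particular $W$, and this gain will cancel the loss caused by $E$.

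Let $q_r=r(r+1)/2+r(N-r)$. Call $W$ and $E$ \emph{regular} if, respectively,
\begin{gather*}
\|\Xi\|\le3\theta,\qquad\|\Xi\|_F^2\ge\frac{N^2}{N'}-\sqrt N,\qquad\sum_i|\Xi_{ii}|\le N^{3/4};\\
\|E\|\le3\theta,\qquad\|E\|_F^2\le\frac{N^2}{N'}+\sqrt N,\qquad N'\sum_{j\le r,\ i\ge j}E_{ij}^2\ge q_r-N^{3/2}\ \text{ for all }r .
\end{gather*}
Each is regular with probability $1-o(1)$. Indeed, $\|\Xi\|\to2\theta+\theta^2$ and $\|E\|\to2\theta$ in probability \cite[Chapter 5]{bs}. The other conditions follow from the inequalities of Chebyshev and Markov, and from Kolmogorov's maximal inequality. For regular $W$ and $E$ we have $\theta I\preceq K_1\preceq(1+6\theta)I$ and $\|F\|\le3\theta$.

\subsection{Upper Bounds on the Price}

The estimates below are uniform in $H$, in admissible pairs, and in regular $W$ and $E$. The first is the general form of the two-dimensional example.

\begin{lemma}[Absorption]\label{lem:absorb}
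For $K=K_{t,r}$ we have $\|K\|\le2$, $\|G\|\le2$, and
\[
\Psi(t,K)\le NN'\Big(\rho+\frac{\Dwf(H,\rho)}{2t}\Big)+O\big((\alpha+\theta)N^2\big)+o(N^2).
\]
\end{lemma}

\begin{proof}
Let $\Delta=K-S$. Its blocks are $(\Xi+E)_{11}$, $FK_1$ and $FK_1F^\top-S_{22}$, so $\|\Delta\|=O(\theta)$. With $Y=T^{1/2}\Delta T^{1/2}$ we have $G=T^{1/2}(I+Y)^{-1}T^{1/2}$. Since $\|T\|\le1$, both norm bounds follow. Expanding \eqref{eq:psi} in $Y$ gives
\begin{align*}
\frac2{N'}\big(\Psi(t,K)-\Psi(t,S)\big)&=\log\det(I+Y)+\tr\big((G-T)(I+\Xi)\big)\\
&=\tr\big((T-T^2)\Delta\big)-\tfrac12\tr(T\Delta T\Delta)+\tr(T\Delta T\Delta T)-\tr(T\Delta T\Xi)+O(N\theta^3).
\end{align*}

The diagonal matrix $T-T^2$ is supported on indices with $\lambda_i<t$. For these, $i>r$ and $S_{ii}=0$, so $\Delta_{ii}$ is a diagonal entry of $FK_1F^\top$ and is $O(\theta^2)$. The linear term is therefore $O(\alpha N\theta^2)$.

The matrix $T-I$ has rank at most $\alpha N$. The matrix $\Delta-(\Xi+E)$ has rank at most $2\alpha N$ and norm $O(\theta)$. In the three quadratic terms we may thus replace $T$ by $I$ and $\Delta$ by $\Xi+E$, at a cost of $O(\alpha N\theta^2)$. Their sum becomes
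\[
\tfrac12\|\Xi+E\|_F^2-\tr\big((\Xi+E)\Xi\big)=\tfrac12\|E\|_F^2-\tfrac12\|\Xi\|_F^2\le\sqrt N .
\]
As $N'\theta^2=(1+o(1))N$, we obtain $\Psi(t,K)\le\Psi(t,S)+O((\alpha+\theta)N^2)+o(N^2)$.

It remains to evaluate
\[
\Psi(t,S)=\frac{N'}2\sum_i\Big[\log\max\Big(1,\frac{\lambda_i}t\Big)+\min\Big(1,\frac{\lambda_i}t\Big)\Big]+\frac{N'}2\tr(T\Xi).
\]
The last term is $o(N^2)$ by regularity. The $i$th bracket equals $\min_{0<d\le1}\{\log(1/d)+\lambda_id/t\}$. Inserting the minimizer of \eqref{eq:wf} completes the proof.
\end{proof}

The next lemma measures the cost of describing $K_{t,r}$. It is a comparison of two explicit densities, carried out in Appendix~\ref{app}.

\begin{lemma}[Description Cost]\label{lem:mass}
Fix a regular $W$ and an admissible pair. For every measurable set $\mathcal K$,
\[
\mathfrak p(\mathcal K)\ge\PP\big(E\text{ is regular},\ K_{t,r}\in\mathcal K\big)\,
\exp\Big(-\frac{N^2}4\Big[\log\frac{\sqrt e\,\gamma}{16}-\alpha^2\log\gamma+O(\alpha+\theta)\Big]-o(N^2)\Big).
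\]
\end{lemma}

Lemma~\ref{lem:absorb} controls a weighted sum of rate and distortion. To control each separately, we tune the water level. For $\eta\in(0,1)$, define
\[
d_*=NN'\big(\Dwf(H,\rho)+\eta\big),\qquad\mathcal B=\{Q:\|W-Q\|_H^2\le d_*\}.
\]

\begin{lemma}[Choosing the Water Level]\label{lem:tune}
Assume that $\lambda_1\le2N$ and that $N$ is large. There is a list of $O(N\log(N/\eta))$ admissible pairs, independent of $W$ and $E$, with the following property. If $W$ and $E$ are regular and $0\notin\mathcal B$, then some pair on the list satisfies
\[
\mathcal N_{K_{t,r}}(\mathcal B)\ge\exp\Big(-NN'\rho-O\big((\alpha+\theta)N^2\big)-o(N^2)\Big).
\]
\end{lemma}

\begin{proof}
Let $K=K_{t,r}$ and $\ell(Q)=\|W-Q\|_H^2/t$. Consider the probability measure $e^{\Psi(t,K)-\ell/2}\,d\mathcal N_K$. Under it, the columns of $(H/t)^{1/2}(W-Q)$ are independent Gaussians. Their means form the matrix $(H/t)^{-1/2}GW$, and their covariance is $I-tH^{-1/2}GH^{-1/2}\preceq I$. Using $tH^{-1}G=I-KG$, we find that $\ell$ has mean
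\begin{equation}\label{eq:mu}
\mu=N'\Big[\tr(GK)+\tr\big((G-GKG)(I+\Xi)\big)\Big]\le C_0NN'
\end{equation}
for an absolute constant $C_0\ge1$. Its variance is at most $4\mu$.

The list starts at $(2N,0)$ and ends at $t=\eta/(2C_0)$. Each step either multiplies $t$ by a factor in $[1-1/N,1]$, or increases $r$ by one. We take a step of the second kind whenever $S_{r+1,r+1}$ reaches $7\theta$, so every pair is admissible. This can be done in $O(N\log(N/\eta))$ steps.

A step in $t$ changes $S$, and hence $K$, by $O(1/N)$ in operator norm. For a step in $r$, let $P$ project onto the first $r$ coordinates, and note that
\[
K=(P+EP-PEP)(S+\Xi+E)(P+EP-PEP)^\top .
\]
Such a step thus changes $K$ by a matrix of bounded rank and norm. In both cases $K$ changes by $O(1)$ in trace norm. The same holds for $G$, because consecutive values satisfy
\[
\widetilde G-G=\widetilde G(K-\widetilde K)G+(1-\tilde t/t)\,\widetilde G(I-KG).
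\]
So $\mu$ changes by $O(N')$ per step.

Let $g=\mu-d_*/t$. At the first pair $K=0$, and $g>0$ because $0\notin\mathcal B$. At the last pair $g\le-C_0NN'$. Take the first pair with $g\le-N^{3/2}$. At the preceding pair $d_*/t=O(NN')$, so this term also changes by only $O(N')=o(N^{3/2})$ in that step. Hence $-2N^{3/2}\le g\le-N^{3/2}$ at the chosen pair.

By Chebyshev's inequality, the event $d_*/t-3N^{3/2}\le\ell\le d_*/t$ has probability at least $1/2$ under the tilted measure. Undoing the tilt gives
\[
\mathcal N_K(\mathcal B)\ge\frac12\exp\Big(-\Psi(t,K)+\frac{d_*}{2t}-\frac32N^{3/2}\Big),
\]
and Lemma~\ref{lem:absorb} finishes the proof.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
There are absolute constants $\gamma_0$ and $C$ such that, for all $\gamma\ge\gamma_0$ and $\rho>0$,
\[
\Pi^+(\gamma,\rho)\le\frac1{4\gamma}\Big(\log\frac{\sqrt e\,\gamma}{16}+\frac C{\log\gamma}\Big).
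\]
\end{theorem}

\begin{proof}
Let $0\prec H\preceq2NI$, let $W$ be regular, and suppose that $0\notin\mathcal B$. By Lemma~\ref{lem:tune} and the pigeonhole principle, a single pair on the list works for a set of regular $E$ of probability $e^{-o(N^2)}$. Apply Lemma~\ref{lem:mass} to this pair, with $\mathcal K$ the set of covariances that satisfy the bound of Lemma~\ref{lem:tune}. This gives
\[
-\log\mathfrak m(\mathcal B)\le NN'\rho+\frac{N^2}4\Big[\log\frac{\sqrt e\,\gamma}{16}-\alpha^2\log\gamma+C_1(\alpha+\theta)\Big]+o(N^2)
\]
with $C_1$ absolute. We have $C_1\alpha-\alpha^2\log\gamma\le C_1^2/(4\log\gamma)$ and $\theta=O(1/\log\gamma)$. Hence $\mathfrak m(\mathcal B)\ge\varepsilon$ for large $N$, where
\[
\log\frac1\varepsilon=NN'\rho+\frac{N^2}4\Big(\log\frac{\sqrt e\,\gamma}{16}+\frac C{\log\gamma}\Big).
\]

The $\varepsilon$-net theorem \cite{hw} states that, for a probability measure and a class of VC dimension $v$, some set of $O(\frac v\varepsilon\log\frac v\varepsilon)$ points meets every member of measure at least $\varepsilon$. Ellipsoids in $\R^{NN'}$ are sublevel sets of quadratic polynomials, so $v\le(NN'+1)^2$. Let $\C$ be such a net for $\mathfrak m$, together with the zero matrix. Then $\C$ does not depend on $H$, and $\log|\C|\le\log(1/\varepsilon)+o(N^2)$. It meets $\mathcal B$ for every $H$ and $W$ as above, whether or not $0\in\mathcal B$.

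To verify \eqref{eq:universal}, rescale an arbitrary nonzero Hessian $H_0$ to have trace $N$, and take $H=H_0+\eta I$. By \eqref{eq:wf}, $\Dwf(H,\rho)\le\Dwf(H_0,\rho)+\eta$. So every regular $W$ has a codeword with
\[
\|W-Q\|_{H_0}^2\le NN'\big(\Dwf(H_0,\rho)+2\eta\big).
\]
The remaining $W$ have probability $o(1)$, which does not depend on $H$, and we encode them as zero. Since $\E\|W\|_{H_0}^4\le3(NN')^2$, they add $o(1)$ to the distortion by Cauchy--Schwarz. Thus $\C$ is $(\rho,3\eta)$-universal for large $N$, and $\eta$ was arbitrary.
\end{proof}

\subsection{Optimality of Coarse-Adapter Codes}

Theorems~\ref{thm:lower} and~\ref{thm:upper}, Corollary~\ref{cor:positive} and \eqref{eq:hop} combine to give our main result.

\begin{corollary}\label{cor:main}
For every $\rho\ge\log2$, with absolute implied constants,
\begin{align*}
\Pi^\pm(\gamma,\rho)&\asymp\frac{\log(2+\gamma)}{1+\gamma}&&\text{for all }\gamma>0,\\
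\Pi^\pm(\gamma,\rho)&=\frac1{4\gamma}\Big(\log\frac{\sqrt e\,\gamma}{16}+O\Big(\frac1{\log\gamma}\Big)\Big)&&\text{for }\gamma\ge\gamma_0 .
\end{align*}
For every $\rho>0$, the quantity $4\gamma\,\Pi^\pm(\gamma,\rho)-\log\gamma$ stays bounded as $\gamma\to\infty$.
\end{corollary}

\begin{remark}[Precision of the adapter]
The proof of Lemma~\ref{lem:mass} charges $\frac12\log_2(N'/r)+O(1)$ bits for each free entry of the left factor, whatever the condition number. This is consistent with the success of four-bit left factors in \cite{zs}, although it is not a theorem about that algorithm.
\end{remark}

\section{When the Decoder Knows the Spectrum}

Eigenvalues are cheap to store, so it is natural to ask for the price of the eigenvectors alone. We answer this when every direction lies above the water level.

Let $\delta>0$, and let $\nu$ be a probability measure on $[\delta,1-\delta]$ with bounded density. Let $d_i$ be its $i/N$ quantile, and put
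\[
\rho_\nu=-\frac12\int\log x\,d\nu(x),\qquad\mathcal E(\nu)=\iint\log|x-y|\,d\nu(x)\,d\nu(y).
\]
Define $\Pi_\nu^\pm(\gamma)$ as in Definition~\ref{def:price} with $\rho=\rho_\nu$, but require \eqref{eq:universal} only for Hessians with eigenvalues $1/d_1,\dots,1/d_N$. For these, $\Dwf(H,\rho_\nu)\to1$.

\begin{theorem}\label{thm:spectrum}
As $\gamma\to\infty$,
\[
4\gamma\,\Pi_\nu^\pm(\gamma)-\log\gamma\longrightarrow\tfrac12+2\mathcal E(\nu).
\]
\end{theorem}

\begin{proof}
For the lower bound, let $\mathcal S$ consist of the matrices whose ordered eigenvalues are within $N^{-2}$ of the $d_i$. The density bound gives $|d_i-d_j|\ge c_\nu|i-j|/N$. Consequently $\frac2{N^2}\sum_{i<j}\log|d_i-d_j|\to\mathcal E(\nu)$, and Lemma~\ref{lem:vol}(iii) yields
\[
\log\Vol(\mathcal S)=\log\omega_N+\tfrac12N^2\mathcal E(\nu)+o(N^2).
\]
Each $D\in\mathcal S$ has $D^{-1}\preceq(1+o(1))H$ for some $H$ with the prescribed spectrum. For small $\eta$, Proposition~\ref{prop:count} therefore applies with $k=N$ and $\rho=\rho_\nu-\zeta$. Letting $\zeta\to0$ gives
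\[
4\gamma\,\Pi_\nu^-(\gamma)\ge\log\frac{\sqrt e\,(\gamma-2)^2}{\gamma}+2\mathcal E(\nu).
\]

For the upper bound, take $\gamma$ large and $\eta\le\theta$. In Lemma~\ref{lem:tune}, keep $r=N$ and let $t$ decrease from $1+\sqrt\theta$ to $1-\sqrt\theta$. These pairs are admissible and have $T=I$ and $\|G-I\|=O(\theta)$. By \eqref{eq:mu}, $\mu=NN'(1+O(\theta))$. So $g$ starts positive and ends below $-N^{3/2}$, and the lemma holds for this list with $\alpha=0$.

For regular $W$ and $E$, the ordered eigenvalues of $I-K_{t,N}=tH^{-1}-\Xi-E$ lie within $2\sqrt\theta$ of the $d_i$. Let $\mathfrak p$ now be uniform on the symmetric matrices $K$ with this property. They are positive definite, and their volume is at most $\omega_N\prod_{i<j}(|d_i-d_j|+4\sqrt\theta)$. At a regular $E$, the density of $K_{t,N}$ is at most $(N'/(2\pi e))^{N^2/4}e^{o(N^2)}$. Use the product of these two bounds in place of Lemma~\ref{lem:mass} in the proof of Theorem~\ref{thm:upper}, where $H$ is now already invertible. This gives
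\[
4\gamma\,\Pi_\nu^+(\gamma)\le\log(\sqrt e\,\gamma)+2\iint\log\big(|x-y|+4\sqrt\theta\big)\,d\nu(x)\,d\nu(y)+O(\theta).
\]
Monotone convergence as $\theta\to0$ completes the proof.
\end{proof}

This explains the number $16$ in Corollary~\ref{cor:main}. The interval $[0,1]$ has logarithmic capacity $1/4$, so the supremum of $2\mathcal E(\nu)$ is $-\log16$. It is approached as $\nu$ tends to the arcsine law.

\section{Conclusions and Future Work}

For layers of any fixed shape, no storage format attains waterfilling for all Hessians. We found the order of the loss at every aspect ratio, and its first two terms for wide layers. Codewords with a coarse left factor and an error-absorbing right factor attain both terms.

Two questions remain open. At a fixed moderate aspect ratio we determine the price only up to a constant factor; for square layers at one bit or more, it lies between $0.01$ and $0.11$ bit. Also, our codebook is obtained from an existence argument and has no efficient encoder. A GPTQ-style pass in a coarsely stored eigenbasis is a natural candidate for one.

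\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:vol}}

Let $\Gamma_k(p)=\pi^{k(k-1)/4}\prod_{j=0}^{k-1}\Gamma(p-j/2)$. With $p=(k+1)/2$, the matrix beta integral and the eigenvalue change of variables \cite[Chapter 3]{muirhead} state that
\[
\int_{\mathcal I_k}(\det B)^s\,dB=\frac{\Gamma_k(p+s)\Gamma_k(p)}{\Gamma_k(2p+s)},\qquad\omega_k=\frac{\pi^{k^2/2}}{\Gamma_k(k/2)} .
\]
Put $\Phi(m)=\frac{m^2}4\log\frac m{2e^{3/2}}$. Stirling's formula gives $\sum_{j\le m}\log\Gamma(j/2)=\Phi(m)+O(m\log2m)$. Up to $O(k\log2k)$, we therefore have
\[
\log v_k=\frac{k^2}4\log\pi+3\Phi(k)-\Phi(2k),\qquad\log\omega_k=\frac{k^2}4\log\pi-\Phi(k).
\]
These are (i) and (iii). For (ii), take the logarithmic derivative of the beta integral at $s=0$. Since $\Gamma'(x)/\Gamma(x)=\log x+O(1/x)$,
\[
\E[-\log\det B]=\sum_{j=2}^{k+1}\log\frac{j+k+1}j+O(\log2k)=k\int_0^1\log\frac{1+x}x\,dx+o(k).
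\]
The integral equals $2\log2$. \qed

\subsection{Proof of Lemma~\ref{lem:mass}}

The measure $\mathfrak p$ selects rank $r$ with probability $1/(N+1)$. This settles the case $r=0$, where $\alpha=1$. For $r\ge1$, condition on the rank and compare densities in the coordinates $(K_1,F)$ of \eqref{eq:K}.

For $K_{t,r}$, these coordinates are $q_r$ independent Gaussians of variance $1/N'$. At a regular $E$, the logarithm of their density is at most
\begin{equation}\label{eq:a}
\frac{q_r}2\log\frac{N'}{2\pi e}+o(N^2).
\end{equation}

Under $\mathfrak p$, the range of $K$ is a uniformly random subspace. Hence $F$ has the law of $Z_2Z_1^{-1}$ for independent standard Gaussian matrices $Z_1,Z_2$. This is the matrix Cauchy law \cite[Chapter 4]{gn}, with density
\[
c\,\det(I+F^\top F)^{-N/2},\qquad c=\pi^{-r(N-r)/2}\prod_{j=1}^r\frac{\Gamma((N-r+j)/2)}{\Gamma(j/2)} .
\]
For $x\ge1/2$ we have $\Gamma(x+1/2)/\Gamma(x)\ge\sqrt{x/2}$. The $j$th factor is thus at least $(j/4)^{(N-r)/2}$, and $c\ge(r/(4\pi e))^{r(N-r)/2}$. At a regular $E$ we also have $\log\det(I+F^\top F)\le9\theta^2\alpha N$.

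The law of $K_0$ is invariant under orthogonal conjugation. So, given $F$, the matrix
\[
(I+F^\top F)^{1/2}K_1(I+F^\top F)^{1/2}
\]
is uniform on $(1+7\theta)\mathcal I_r$ under $\mathfrak p$. As a function of $K_1$, it has Jacobian at least one. At a regular $E$ it lies in that set, because $(1+9\theta^2)(1+6\theta)<1+7\theta$. The negative logarithm of the density of $(K_1,F)$ under $\mathfrak p$ is therefore at most
\begin{equation}\label{eq:b}
\log v_r-\frac{r(N-r)}2\log r+O\big((\alpha+\theta)N^2\big).
\end{equation}

Add \eqref{eq:a} and \eqref{eq:b}, and use Lemma~\ref{lem:vol}(i). The logarithm of the density ratio is at most
\[
\frac{r^2}4\log\frac{\sqrt e\,N'}{16r}+\frac{r(N-r)}2\log\frac{N'}r+O\big((\alpha+\theta)N^2\big)+o(N^2).
\]
Now $\log(N'/r)=\log\gamma+\log(N/r)+o(1)$ and $r\log(N/r)\le\alpha N$. Also $r^2+2r(N-r)=(1-\alpha^2)N^2$. The bound becomes
\[
\frac{N^2}4\Big[\log\frac{\sqrt e\,\gamma}{16}-\alpha^2\log\gamma+O(\alpha+\theta)\Big]+o(N^2).
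\]
Integrating over the points of $\mathcal K$ that arise from regular $E$ proves the lemma. \qed

\end{document}
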